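# THE LEAST COST OF A JUMP IN ORTHOGONAL SERIES DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

The error of a wavelet density estimator grows about linearly with the number of jumps in the target. We determine how small the slope can be made, in the sense of worst-case ideal risk, when any orthonormal basis of $L^2(\mathbb R)$ may be chosen for each sample size $n$. The target has $r$ bounded derivatives between jumps, and one jump, of size at most $\eta\to0$, in each of $m$ equal cells. We assume that $m\ge n^{1/(2r+1)}$, that $m\eta\ge1$ and that $n\eta^2/m$ grows polynomially. If derivatives match across the jumps, the least slope is given exactly by the first two eigenvalues of the "ice-fishing" problem of hydrodynamics. It does not depend on $r$, and for $m\ge n^{1/3}$ it is 0.885 times that of the Haar basis. If derivatives may also jump, then for $m$ near $n^{1/(2r+1)}$ and slowly decreasing $\eta$ the least slope grows like $\pi^{-1}\log r$.

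*Key words and phrases.* Density estimation, ideal risk, jump, orthonormal basis, sloshing eigenvalue, vanishing moments, wavelet.

## 1. Introduction.

A single jump does little harm to a wavelet estimator, since it disturbs only a few coefficients at each resolution level. The harm accumulates when jumps are numerous. Hall, McKay and Turlach (1996) showed that $m$ sufficiently large and well separated jumps add $\zeta_nmn^{-1}\log n$ to the mean integrated squared error (MISE) of a thresholded density estimator. The slope $\zeta_n$ was shown to be bounded away from 0 and $\infty$, but was not evaluated.

That slope depends on the basis. The usual count charges a jump one coefficient per level for the Haar wavelet, and $2r-1$ for a Daubechies wavelet of order $r$. This suggests that the Haar basis is the cheapest, and that the ability to exploit smoothness must be paid for again at every jump. We ask how small the slope can be made by choice of basis. To separate the basis from the thresholding rule we use ideal risk, which is the MISE when the best set of terms is retained.

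Our conclusions are as follows. They concern jumps of size at most $\eta\to0$ which are numerous enough to dominate the risk, and large enough to be detected; see (2.1). Suppose first that, as in the paper just cited, the target consists of vertical shifts of one smooth function. Then the least worst-case cost per jump, over all orthonormal bases of $L^2(\mathbb R)$, is asymptotic to
$$n^{-1}\{\kappa_1\log(n\eta^2/m)+\tfrac12(\kappa_2-\kappa_1)\log_+(n/m^3)\},\qquad \kappa_1\approx1.277,\quad\kappa_2\approx2.198 .$$
The constants are $2/\pi$ times the first two eigenvalues for water oscillating beneath a slit in a sheet of ice. The Haar constant is $1/\log2\approx1.443$, and $r$ does not appear in the formula, so both suggestions above are false. If derivatives are also allowed to jump, smoothness does have a price. For $m$ near $n^{1/(2r+1)}$ and slowly decreasing $\eta$, that price grows only logarithmically in $r$.

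The lower bounds come from comparing the contribution of each basis function to the risk with its logarithmic energy. Completeness determines the sum of the energies over any range of frequencies. The comparison rests on sharp inequalities for functions whose support has given measure. The upper bounds come from continuous wavelet expansions in which the wavelet changes with scale.

Ideal risk is due to Donoho and Johnstone (1994), who obtained the order $n^{-1}\log n$ for wavelets and piecewise polynomials. Coifman and Donoho (1995) advocated translation-invariant expansions for discontinuous targets. The closest results known to us for arbitrary systems belong to approximation theory. Kashin (2002) proved that, in any orthonormal system, the worst $N$-term error for step functions is at least $C^{-N}$ for an absolute constant $C$. Kashin and Meleshkina (2014) considered frames, and Ettinger, Sarig and Yomdin (2008) compared Haar approximation of steps with other methods. None of these works identifies the constants above. Our summation over a complete system is in the spirit of the averaging method of Bochkarev (1978). The ice-fishing eigenvalues were studied by Davis (1970) and Henrici, Troesch and Wuytack (1970). Inequality (2.3) below is a nonlocal relative of the twisted eigenvalue inequality of Freitas and Henrot (2004).

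## 2. Methodology and theoretical results.

### 2.1. *Model for the target function.*

Fix an integer $r\ge1$ and a constant $\beta>1$, and put $\mathscr I_l=((l-1)/m,l/m]$ for $1\le l\le m$. Let $\mathscr G$ be the class of densities $f$ supported on $[0,1]$ for which there are points $t_l\in\mathscr I_l$ with the following properties.

- Between these points $f$ has $r$ continuous derivatives, $\beta^{-1}\le f\le\beta$, and $|f^{(j)}|\le\beta$ for $1\le j\le r$.
- At each $t_l<1$, each of $f,f',\dots,f^{(r-1)}$ jumps by at most $\eta$.

Let $\mathscr F\subseteq\mathscr G$ be the subclass in which $f',\dots,f^{(r-1)}$ do not jump. This is the model of Hall, McKay and Turlach (1996), except that the smooth part and the positions and sizes of the jumps are free to vary. Without such freedom the basis could be fitted to the target.

We assume that $m=m(n)$ and $\eta=\eta(n)$ satisfy, for some $c>0$,
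$$m\ge n^{1/(2r+1)},\qquad m\eta\ge1,\qquad \eta\to0,\qquad n\eta^2/m\ge n^{c}.\tag{2.1}$$

### 2.2. *Series expansion and estimation.*

Let $\mathscr E=\{e_k\}$ be an orthonormal basis of real $L^2(\mathbb R)$, and let $X_1,\dots,X_n$ be independent with density $f$. Put $b_k=\langle f,e_k\rangle$ and $\hat b_k=n^{-1}\sum_ie_k(X_i)$. The least MISE of $\sum_{k\in\mathscr K}\hat b_ke_k$, over nonrandom sets $\mathscr K$ which may depend on $f$, is the ideal risk
$$R(f,\mathscr E)=\sum_k\min\{b_k^2,\operatorname{var}(\hat b_k)\}.$$
We study
$$\rho_n(\mathscr F)=\inf_{\mathscr E}\sup_{f\in\mathscr F}R(f,\mathscr E)$$
and its analogue $\rho_n(\mathscr G)$. The basis may depend on $n$ and on the class, but not on $f$.

### 2.3. *The constants.*

Write $\|\cdot\|$ for the $L^2$ norm, $|A|$ for the measure of a set $A$, and $\check u(\xi)=\int u(x)e^{i\xi x}dx$. For real, compactly supported $u\in L^2$ with $\int u=0$, define
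$$Q(u)=\int_0^\infty|\check u(\xi)|^2\frac{d\xi}{\xi}=\iint u(x)u(y)\log\frac1{|x-y|}\,dx\,dy .$$
This is both the logarithmic energy of $u$ and its admissibility constant as a continuous wavelet. Let $\kappa_j$ be the minimum of $\|u\|^2/Q(u)$ over nonzero $u\in L^2[0,1]$ orthogonal to polynomials of degree less than $j$.

The ice-fishing eigenvalues $\nu_1\le\nu_2\le\cdots$ are the reciprocals of the eigenvalues of the form $Q/\pi$ on functions in $L^2[-1,1]$ with mean zero. Numerically, $\nu_1\approx2.0061$ and $\nu_2\approx3.4533$ [Willis, Tan, Hohenegger and Osting (2021), Table 1].

**PROPOSITION.** *We have $\kappa_1=2\nu_1/\pi$, $\kappa_2=2\nu_2/\pi$, and $\kappa_j\sim2j/\pi$ as $j\to\infty$. If $F$ belongs to the Sobolev space $H^1(\mathbb R)$ and has compact support, and $\ell=|\{F\ne0\}|$, then*
$$\kappa_1Q(F')\le\ell\|F'\|^2 .\tag{2.2}$$
*If also $\int F=0$, then*
$$\kappa_2Q(F')\le\ell\|F'\|^2 .\tag{2.3}$$

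The set $\{F\neq0\}$ may have infinitely many components, and the constraint in (2.3) concerns only the total integral.

### 2.4. *Main theorems.*

Put $\log_+x=\max(\log x,0)$.

**THEOREM 1.** *Under* (2.1),
$$\rho_n(\mathscr F)\sim\frac mn\Big\{\kappa_1\log\frac{n\eta^2}{m}+\frac{\kappa_2-\kappa_1}{2}\log_+\frac n{m^3}\Big\}.\tag{2.4}$$
*There is also a series estimator, which selects its terms from one part of the sample and estimates their coefficients from the rest, whose maximal MISE over $\mathscr F$ is asymptotic to the same quantity. It requires knowledge of $r,\beta,m$ and $\eta$.*

**THEOREM 2.** *Assume* (2.1), *with $m=n^{1/(2r+1)+o(1)}$ and $\eta=n^{o(1)}$. Then every limit point of $n\rho_n(\mathscr G)/(m\log n)$ lies between*
$$\sum_{j=1}^r\frac{2\kappa_j}{4j^2-1}\qquad\text{and}\qquad\frac{(r+1)\kappa_1}{2r+1}+\frac r{2r+1}\sum_{j=2}^r\frac{\kappa_j}{j(j-1)} .\tag{2.5}$$
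*Both bounds are asymptotic to $\pi^{-1}\log r$ as $r\to\infty$.*

**REMARK 2.1** (Comparison with standard wavelets). If $m\ge n^{1/3}$, counting one coefficient per jump and level shows that the Haar basis has maximal ideal risk over $\mathscr F$ asymptotic to $mn^{-1}\log_2(n\eta^2/m)$. The optimum is smaller by the factor $\kappa_1\log2\approx0.885$. For Daubechies wavelets of order $r$, the same count bounds the coefficient of $mn^{-1}\log(n\eta^2/m)$ by $(2r-1)/\log2$. The optimal coefficient never exceeds $\kappa_2$.

**REMARK 2.2** (Only two vanishing moments have a price). A continuous wavelet $\psi$ with primitive $\Psi$ pays $|\{\Psi\ne0\}|\,\|\psi\|^2/Q(\psi)$ per jump and per unit of log scale. The infimum of this ratio is $\kappa_1$. Among compactly supported wavelets with $r\ge2$ vanishing moments it is $\kappa_2$, whatever the value of $r$; see (2.3) and Step 7. The second moment is needed at scales above $(m/n)^{1/2}$, which accounts for the second term in (2.4).

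**REMARK 2.3** (Alignment of derivatives). Under the conditions of Theorem 2, the limit of $n\rho_n(\mathscr F)/(m\log n)$ increases with $r$ to $(\nu_1+\nu_2)/\pi\approx1.738$. For $\mathscr G$ the corresponding quantity is unbounded in $r$. Thus the matching of derivatives, which does not affect the usual coefficient count, matters greatly for the best basis.

**REMARK 2.4** (Scope). Error is integrated over the whole line, and our basis functions extend outside $[0,1]$. Their restrictions to $[0,1]$ form a Parseval frame. The lower bounds apply in particular to orthonormal bases of $L^2[0,1]$, but we do not claim attainment within that smaller family. Nor are they lower bounds for arbitrary estimators. Indeed, the pilot estimator in Step 8, which is not of series form, has risk of smaller order.

## 3. Proofs.

The letter $C$ denotes constants which depend neither on $n$ nor on the density or unit vector under discussion. Put $\tau=(n\eta^2)^{-1/2}$, so that $m\tau^2\le n^{-c}$.

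**STEP 1. Preliminaries.** Write $Q(\cdot,\cdot)$ for the bilinear form of $Q$. Let $F,G\in H^1$ have compact support, and put $s=|\{G\ne0\}|$. The Cauchy–Schwarz inequality, and the sharp Poincaré inequalities on each component of $\{G\ne0\}$, give
$$|Q(F',G')|\le\pi\|F'\|\,\|G\|,\qquad\pi\|G\|\le s\|G'\|,\qquad\Big(\int|G|\Big)^2\le\frac{s^3}{12}\|G'\|^2 .\tag{3.1}$$
In the middle inequality $s$ may be replaced by the length of the longest component. The last inequality implies
$$\int_0^z|\xi\check G(\xi)|^2\,\frac{d\xi}\xi\le z^2s^3\|G'\|^2 .\tag{3.2}$$

Suppose $u=\sum u_i$, where the $u_i$ live on disjoint intervals of lengths $\ell_i$, and each is orthogonal to polynomials of degree less than $j$. By scaling and the triangle inequality for $Q^{1/2}$,
$$\kappa_jQ(u)\le\Big(\sum\ell_i^{1/2}\|u_i\|\Big)^2\le\Big(\sum\ell_i\Big)\|u\|^2 .\tag{3.3}$$
The case $j=1$ proves (2.2).

Let $L_k$ be the orthonormal Legendre polynomials on $[0,1]$. For $k\ge1$ their primitives are orthogonal with weight $\{x(1-x)\}^{-1}\ge4$, and have squared weighted norms $\{k(k+1)\}^{-1}$. Hence (3.1) gives
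$$\kappa_j\ge(2/\pi)\{j(j+1)\}^{1/2}.\tag{3.4}$$
For an upper bound, take the $j$th derivative of $(1-x^2)_+^{j+k}$. The squared modulus of its transform is proportional to $J_{j+k+1/2}(\xi)^2\xi^{-2k-1}$, where $J_\nu$ is the Bessel function. By the Weber–Schafheitlin formula [Watson (1944), Section 13.41], for fixed $a>0$,
$$\int_0^\infty J_\nu(\xi)^2\xi^{-a}d\xi\sim\Gamma(a)\,\Gamma\{(a+1)/2\}^{-2}(2\nu)^{-a}\qquad(\nu\to\infty).$$
Therefore $\limsup\kappa_j/j\le(2/\pi)\Gamma(k+\frac32)^2/\{(k+\frac12)\Gamma(k+1)^2\}$. Letting $k\to\infty$ proves that $\kappa_j\sim2j/\pi$, and hence also the last assertion of Theorem 2.

For $i,j\ge1$ with $i+j$ even,
$$Q(L_i,L_j)=\frac{2\{(2i+1)(2j+1)\}^{1/2}}{(i+j)(i+j+2)\{1-(i-j)^2\}}$$
[Davis (1970); see also Willis et al. (2021), Theorem 3.4]. The trial function $L_2-5^{-1/2}L_4$ gives the first of the bounds
$$109/240\le\lambda\equiv1/\kappa_2\le1/2 .\tag{3.5}$$
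The second follows from (3.1) and Wirtinger's inequality.

The form $Q$ splits into even and odd parts about $\frac12$. An odd function admissible for $\kappa_2$ is admissible for $\kappa_3$, and $\kappa_3>2.205>\kappa_2$ by (3.4) and (3.5). So $\lambda$ is the largest even eigenvalue, and at most one odd eigenvalue exceeds it. One does, because $Q(L_1)=\frac34$. Thus $\kappa_2=2\nu_2/\pi$. The identity $\kappa_1=2\nu_1/\pi$ is a change of scale.

**STEP 2. Proof of (2.3).** Scale so that $\ell=1$. Let $s$ be the total length of all components of $\{F\ne0\}$ other than the two longest.

Suppose $s>\frac1{10}$. Each of those other components has length at most $\frac13$, so some collection of them has total length $\sigma\in[\frac1{10},\frac13]$. Let $G$ be the part of $F$ on this collection, and put $H=F-G$. Lay the components of $H$ end to end on a circle of length $1-\sigma$. Wirtinger's inequality gives
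$$\|H\|^2\le\Big(\frac{1-\sigma}{2\pi}\Big)^2\|H'\|^2+\frac{(\int H)^2}{1-\sigma}.$$
Since $\int H=-\int G$, it follows from (3.1) that
$$\pi^2\|F\|^2\le\frac{(1-\sigma)^2}4\|H'\|^2+\Big\{\sigma^2+\frac{\pi^2\sigma^3}{12(1-\sigma)}\Big\}\|G'\|^2\le0.45^2\|F'\|^2 .$$
Hence $Q(F')\le0.45\|F'\|^2\le\lambda\|F'\|^2$.

Suppose $s\le\frac1{10}$. Now let $H=H_1+H_2$ be the part of $F$ on the two longest components, and put $G=F-H$, $x=\|H'\|$ and $y=\|G'\|$. Integration by parts gives
$$Q(H_1',H_2')=-\iint H_1(t)H_2(t')(t-t')^{-2}\,dt\,dt'.$$
Change the sign of $H_2$, if necessary, to make it opposite to that of $H_1$, and slide the two pieces together until they touch. The resulting function $H_0$ lives on an interval of length $1-s$, and satisfies
$$Q(H_0')\ge Q(H'),\qquad\Big|\int H_0\Big|\le\Big|\int H\Big|\le(s^3/12)^{1/2}y .$$
The projection of $H_0'$ on linear functions on that interval therefore has norm at most $\{s/(1-s)\}^{3/2}y$. Applying (3.1) to the projection and (3.3) to the remainder,
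$$Q(H')^{1/2}\le\{\lambda(1-s)\}^{1/2}x+s^{3/2}(1-s)^{-1}y .$$
Also $Q(F')\le Q(H')+2sxy+sy^2$, by (3.1). In view of (3.5),
$$\begin{aligned}\lambda(x^2+y^2)-Q(F')&\ge\lambda sx^2-2s\Big\{1+\Big(\frac{\lambda s}{1-s}\Big)^{1/2}\Big\}xy+\Big\{\lambda-s-\frac{s^3}{(1-s)^2}\Big\}y^2\\&\ge0.45\,sx^2-2.48\,sxy+0.348\,y^2 .\end{aligned}$$
This is nonnegative, because $1.24^2s\le0.154<0.45\times0.348$. The Proposition is proved.

Given any $F\neq0$ and $\theta>0$, add to $F$ a parabolic arch with base $\theta\ell$ and integral $-\int F$, and send the arch to infinity. Then (2.3) yields
$$\kappa_2Q(F')\le(1+\theta)\,\ell\,\Big\{\|F'\|^2+12(\theta\ell)^{-3}\Big(\int F\Big)^2\Big\}.\tag{3.6}$$

**STEP 3. Reduction of the lower bounds to one basis function.** Fix a small $\varepsilon>0$. Let $w\ge0$ be a weight, bounded uniformly in $n$, which vanishes outside $[mn^\varepsilon,n^{-\varepsilon}\tau^{-2}]$. Put $Q_w(v)=\int w|\check v|^2\xi^{-1}d\xi$. Plancherel's identity gives
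$$mQ_w(v)\le Cn^{-\varepsilon}\|v\|^2,\qquad Q_w(G')\le Cn^{-\varepsilon}\tau^{-2}\|G\|^2 .\tag{3.7}$$

Let $\omega(x)=\min(x^2,1)$, and note that $\omega(x+y)\le2\omega(x)+2\omega(y)$. We shall choose at most four random members $f_0\equiv1,f_1,\dots$ of the class, converging uniformly to 1 on $[0,1]$. We shall also choose a function $0\le\chi\le1$ on $[0,1]$ with $\|\chi\|\to1$. For a unit vector $u\in L^2[0,1]$, put
$$S_i=E\,\omega(n^{1/2}\langle f_i,u\rangle),\qquad S=\sum_iS_i .$$
Our aim is to prove that, uniformly in $u$,
$$mQ_w(\chi u)\le S_1+o(S).\tag{3.8}$$

To see that this suffices, let $u_k$ be the restriction of $e_k$ to $[0,1]$. Since $n\operatorname{var}(\hat b_k)=\int u_k^2f-b_k^2$ and $\sum b_k^2\le\beta$,
$$\sum_{k:\,u_k\neq0}\|u_k\|^2S_i(u_k/\|u_k\|)\le\{1+o(1)\}\{n\sup_fR(f,\mathscr E)+\beta\}.$$
Parseval's identity, applied to $\chi(x)e^{i\xi x}$, gives $\sum_kQ_w(\chi u_k)=\|\chi\|^2\int w\,\xi^{-1}d\xi$. So (3.8) implies, uniformly in $\mathscr E$,
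$$n\sup_fR(f,\mathscr E)+\beta\ge\{1+o(1)\}\,m\int w(\xi)\,\frac{d\xi}\xi .\tag{3.9}$$

If $S\ge n^{-\varepsilon/2}$, then (3.8) follows from (3.7). In Steps 4 and 5 we therefore assume that $S<n^{-\varepsilon/2}$. In particular, $\bar u=\int u$ satisfies $\bar u^2=S_0/n$.

**STEP 4. Lower bound for $\mathscr F$.** Take $\chi=1$. On the interval specified in Step 3, let $w=\kappa_2$ for $\xi\le\xi_*\equiv n^{-\varepsilon}(n/m)^{1/2}$, and $w=\kappa_1$ otherwise.

Let $t_l$ be uniform on $\mathscr I_l$ and let $\alpha_l$ be symmetric random signs, all independent. Put $t_0=0$, $t_{m+1}=1$ and $\sigma_t(x)=I(x>t)-(1-t)$, and define
$$f_1=1+\eta\sum_{l=1}^m(-1)^l\sigma_{t_l},\qquad f_2=1+\frac\eta2\sum_{l=0}^m\alpha_l(\sigma_{t_l}-\sigma_{t_{l+1}}),$$
$$f_3(x)=1+\frac1m\sum_{l=1}^m\sigma_{t_l}(x)-\Big(x-\frac12\Big).$$
These belong to $\mathscr F$ for large $n$; for $f_3$ we use $m\eta\ge1$.

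The function $V(t)=\langle u,\sigma_t\rangle$ vanishes at 0 and 1, and $V'=\bar u-u$. Extend it by zero outside $[0,1]$. Let $d_l$ be a median of $V(t_l)$, with $d_0=d_{m+1}=0$, and put $Y_l=\{V(t_l)-d_l\}/\tau$. Then $X=n^{1/2}\langle f_1,u\rangle$ is a constant plus $\sum(-1)^lY_l$.

*Information from $f_1$.* Let $\varphi_l$ be the characteristic function of $Y_l$, and $X'$ an independent copy of $X$. For $0\le z\le1$,
$$1-\prod_l|\varphi_l(z)|^2=E\{1-\cos z(X-X')\}\le8S_1,$$
so that $\sum\{1-|\varphi_l(z)|^2\}\le16S_1$. Integrate over $z$, and use $1-y^{-1}\sin y\ge\omega(y)/7$ and the weak symmetrization inequality. This gives
$$\sum E\,\omega(Y_l)\le CS_1 .\tag{3.10}$$
The events
$$\{|Y_l|>2,\ |X-(-1)^lY_l|\le1,\ |Y_i|\le2\text{ for all }i\ne l\}$$
are disjoint, and each implies $|X|>1$. By independence and (3.10), the $l$th has probability at least $(1-CS_1)P(|Y_l|>2)$. Hence
$$\sum P(|Y_l|>2)\le\{1+o(1)\}S_1 .\tag{3.11}$$

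*Information from $f_2$.* Put $T=\tau^{-2}\sum_{l=0}^m\{V(t_l)-V(t_{l+1})\}^2$. The Paley–Zygmund inequality, applied to $\langle f_2-f_0,u\rangle$ conditionally on the $t_l$, gives $E\min(T,1)\le CS$. By (3.10), and because $S$ is small, some configuration of the $t_l$ has $T+\sum Y_l^2\le CS$. Consequently $\sum_{l=0}^m(d_{l+1}-d_l)^2\le CS\tau^2$.

Let $d$ be the polygonal function which equals $d_l$ at the midpoint of $\mathscr I_l$ and vanishes outside $(0,1)$. Then
$$\|d'\|^2\le CSm\tau^2,\qquad\sum_l\sup_{\mathscr I_l}|d-d_l|^2\le CS\tau^2\le\tau^2 .$$
Let $G$ be $V-d$ clipped to $[-3\tau,3\tau]$, and put $F=V-d-G$ and $\ell=|\{F\ne0\}|$. If $F(t_l)\ne0$ then $|Y_l|>2$. So (3.10) and (3.11) give
$$m\ell\le\{1+o(1)\}S_1,\qquad m\|G\|^2\le CS\tau^2,\qquad\|F'\|\le1+o(1).\tag{3.12}$$

*Information from $f_3$.* We have $\langle f_3-f_0,u\rangle=m^{-1}\sum V(t_l)-\int V$. The variable
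$$Z=n^{1/2}\Big\{m^{-1}\sum(d+G)(t_l)-\int(d+G)\Big\}$$
has mean zero and variance at most $Cnm^{-2}S\tau^2=CS/(m\eta)^2\le CS$. With probability at least $1-m\ell\ge\frac12$, every $F(t_l)$ vanishes. In that case $n^{1/2}\langle f_3-f_0,u\rangle=Z-n^{1/2}\int F$. Therefore $\omega(n^{1/2}\int F)\le CS$, and so
$$n\Big(\int F\Big)^2\le CS .\tag{3.13}$$

*Conclusion.* On $[0,1]$ we have $u+F'=\bar u-d'-G'$, so $mQ_w(u+F')=o(S)$ by (3.7) and (3.12). If $\ell\xi_*\le n^{-\varepsilon/2}$, then by (3.2) the frequencies below $\xi_*$ contribute $o(\ell)$ to $Q_w(F')$. Thus (2.2) gives $Q_w(F')\le\{1+o(1)\}\ell$. Otherwise $\ell^2>n^\varepsilon m/n$. Then (3.13), and (3.6) with $\theta=1/\log n$, give $Q_w(F')\le\{1+o(1)\}\ell+o(S/m)$.

In either case (3.8) follows from (3.12). Note that $(n/m)^{1/2}\le n/m^2\le n\eta^2$ when $m^3\le n$. So the integral in (3.9) differs by $O(\varepsilon\log n)$ from the expression in braces in (2.4). Letting $\varepsilon\to0$ proves the lower bound in Theorem 1.

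**STEP 5. Lower bound for $\mathscr G$.** Put $p_j=(n\eta^2)^{1/(2j-1)}$. On the interval specified in Step 3, let $w=\kappa_j$ for $p_{j+1}<n^\varepsilon\xi\le p_j$, $1\le j\le r$.

Group the cells into consecutive blocks of $B=\lfloor\log n\rfloor$, ignoring any left over. Call the first $B-1$ cells of a block its active zone. For $t$ in the active zone of a block with right endpoint $y$, let $\sigma_{j,t}(x)$ be $(x-t)^{j-1}I(t<x\le y)/(j-1)!$ minus its mean over $[0,1]$. Define
$$f_1=1+\frac\eta{rB}\sum_{l\ \mathrm{active}}\ \sum_{j=1}^r\alpha_{lj}\,\sigma_{j,t_l},$$
where $t_l$ is uniform on $\mathscr I_l$ and $\alpha_{lj}$ is uniform on $[-1,1]$, all independently. Then $f_1\in\mathscr G$ for large $n$, with $y$ serving as the break point of the last cell of its block. Choose $\chi$ with $|\chi'|\le m$ and $\|\chi\|\to1$, supported in the active zones at distance at least $1/m$ from their ends.

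Put $V_j(t)=\langle u,\sigma_{j,t}\rangle$, so that $V_1'=\bar u-u$ and $V_j'=-V_{j-1}$ for $j\geq2$. Let $\tau_1=rB^2\tau$, let $U$ be the set of interior points of active zones where $\max_j|V_j|>\tau_1$, and put $\ell=|U|$.

Given the $t_l$, if one of them lies in $U$ then $n^{1/2}\langle f_1,u\rangle$ has an independent uniform summand with range at least $2B$. Hence $S_1\ge(1-B^{-1})(1-e^{-m\ell})$. Also, with $Z_l=\omega\{V_1(t_l)/\tau_1\}$, the Paley–Zygmund inequality and independence give
$$CS\ge E\min\Big(\sum Z_l,1\Big)\ge1-\exp\Big(-\tfrac12\sum EZ_l\Big).$$
It follows that
$$m\ell\le\{1+o(1)\}S_1,\qquad m\int_{\rm active}\min(V_1^2,\tau_1^2)\le CS\tau_1^2 .\tag{3.14}$$

Consider the components $I$ of $U$ which meet the support of $\chi$. Since $\ell<1/m$, every $|V_j|$ is at most $\tau_1$ at both ends of $I$. Let $u_I$ be the restriction of $u$ to $I$ minus its mean there, and let $\chi_I$ be a value of $\chi$ on $I$. Obtain $G$ from $V_1$ by linear interpolation across each $I$. With $v=\sum\chi_Iu_I$,
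$$\chi u-v=\bar u\chi-(\chi G)'+\chi'G+\sum(\chi-\chi_I)u_I .$$
The last sum has norm at most $m\ell$, and the integral of $G^2$ over the support of $\chi$ is at most $CS\tau_1^2/m$. So $mQ_w(\chi u-v)=o(S)$, by (3.7). Note also that $\|v\|\le1$.

Let $j$ be the largest index in $\{2,\dots,r\}$ with $\ell p_j\ge n^{\varepsilon/2}$, or $j=1$ if there is none. The weight exceeds $\kappa_j$ only for $\xi<n^{-\varepsilon/2}/\ell$. By (3.2), such frequencies contribute $o(\ell)$ to $Q_w(v)$. In view of (3.14), result (3.8) will follow if
$$\kappa_jQ(v)\le\{1+o(1)\}\ell .$$

For $j=1$ this is (3.3). For $j\ge2$, the components shorter than $\ell/B$ together have energy at most $\ell/B$, by (3.1). At most $B$ components remain. On each, integration by parts shows that the moments of $u-\bar u$ about an endpoint, of orders less than $j$, are $O(\tau_1)$. The projection of $u_I$ on polynomials of degree less than $j$ therefore has squared norm at most
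$$C\tau_1^2|I|^{1-2j}\le CB^4(\ell p_j/B)^{1-2j}\le n^{-\varepsilon}.$$
These projections have mean zero, so together they have energy $o(\ell)$. After they are removed, (3.3) applies.

Thus (3.9) holds. Since $\log(p_j/p_{j+1})\sim2(4j^2-1)^{-1}\log n$, letting $\varepsilon\to0$ gives the lower bound in (2.5).

**STEP 6. A continuous expansion.** Take scales $0=h_0<h_1<\dots<h_K=1/m$ with $h_1\ge\tau^2$ and $K$ fixed. Take real, compactly supported $\psi_1,\dots,\psi_K\in L^2$, not depending on $n$, with $Q(\psi_i)=1$. Assume the following.

(a) $\psi_i$ is orthogonal to polynomials of degree less than $k_i$, where $k_1=1$, $1\le k_i\le r$ and $h_i^{2k_i}\le m/n$.

(b) The first primitive of $\psi_i$ (for $\mathscr F$), or each of its first $k_i$ primitives (for $\mathscr G$), vanishes outside a finite union $A_i$ of bounded intervals.

Define
$$\Lambda_n=|A_1|\,\|\psi_1\|^2\log(h_1/\tau^2)+\sum_{i=2}^K|A_i|\,\|\psi_i\|^2\log(h_i/h_{i-1}).$$

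The function $\Phi_i(\xi)=1-\int_0^1|\check\psi_i(h\xi)|^2h^{-1}dh$ is entire and of exponential type. For real $\xi\neq0$ it equals the corresponding integral over $h>1$, so it is integrable and lies in $[0,1]$. A bounded, nonnegative function of exponential type is the squared modulus of another function of exponential type [Boas (1954), Theorem 7.5.1]. By the Paley–Wiener theorem, $\Phi_i=|\check\phi_i|^2$ for some compactly supported $\phi_i\in L^2$, possibly complex.

Write $\psi_{i,h}(x)=h^{-1}\psi_i(x/h)$, and similarly for $\phi_i$. Let $\gamma_0$ be the unit point mass at 0, and put
$$\gamma_i=\gamma_{i-1}*\phi_{i,h_i},\qquad g_{i,h}=\gamma_{i-1}*\psi_{i,h}.$$
Then $|\check\gamma_{i-1}|^2=|\check\gamma_i|^2+\int_0^{h_i}|\check g_{i,h}|^2h^{-1}dh$. Summing over $i$ gives a version of Calderón's formula,
$$\|v\|^2=\int|\langle v,\gamma_K(\cdot-x)\rangle|^2dx+\sum_{i=1}^K\int_0^{h_i}\!\!\int|\langle v,g_{i,h}(\cdot-x)\rangle|^2\,dx\,\frac{dh}h .\tag{3.15}$$
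For $i\ge1$, $\gamma_i$ is supported in $[-Ch_i,Ch_i]$, has bounded $L^1$ norm, and satisfies $\|\gamma_i\|^2\le C/h_i$. Furthermore,
$$\|g_{i,h}\|^2\le\frac{\|\psi_i\|^2}h,\qquad\int_0^{h_i}\|g_{i,h}\|^2\frac{dh}h\le\frac C{h_{i-1}},\tag{3.16}$$
the latter for $i\ge2$.

Given $f$ in the class, with break points $t_l$, retain the following terms of (3.15):

(i) all translates of $\gamma_K$;

(ii) those $(i,h,x)$ with $x$ within $C(h+h_{i-1})$ of 0 or 1, except when $i=1$ and $h<1/n$;

(iii) those with $t_l-x\in hA_i+[-Ch_{i-1},Ch_{i-1}]$ for some $l$, except when $i=1$ and $h<\tau^2$.

To bound the discarded terms, write $f$ on $[0,1]$ as a combination of truncated powers $(y-t_l)_+^j$ with $j<k_i$, plus a function whose $(k_i-1)$th derivative is Lipschitz with constant $\beta$. For $\mathscr F$ only $j=0$ occurs. By (b), the truncated powers contribute nothing to a discarded coefficient, apart from the two exceptions. By (a), such a coefficient is $O(h^{k_i})$, and it vanishes unless $x\in[0,1]$.

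The exception in (iii) adds $O(\eta)$ on a set of $x$ of measure $O(mh)$. That in (ii) adds $O(1)$ on a set of measure $O(h)$. Thus, for $v=f$, the discarded part of (3.15) is
$$O\Big(\sum_ih_i^{2k_i}+m\eta^2\tau^2+n^{-1}\Big)=O(m/n).\tag{3.17}$$

Now let $f^*$ be any member of the class, and integrate $\int|g|^2f^*$ over the retained functions $g$. Group (i) contributes $O(m)$, and by (3.16) group (ii) contributes $O(\log n)$. A function in group (iii) lives within $O(1/m)$ of the relevant $t_l$, where $f^*\le m\int_{\mathscr I_l}f^*+o(1)$. These upper bounds sum to $\{1+o(1)\}m$. The set of $x$ attached to each $t_l$ has measure at most $h|A_i|+Ch_{i-1}$. By (3.16), group (iii) contributes at most $\{1+o(1)\}m\Lambda_n$.

Split the functions in (3.15) into real and imaginary parts and restrict them to $[0,1]$. This produces a measure $\mu$ on real $L^2[0,1]$ with $\int\langle v,u\rangle^2\mu(du)=\|v\|^2$. Put
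$$W_{f,f^*}(u)=\min\Big\{2\beta^2\langle f,u\rangle^2,\ n^{-1}\int u^2f^*\Big\}.$$
We have shown that $\int W_{f,f^*}\,d\mu\le\{1+o(1)\}m\Lambda_n/n$, uniformly in $f$ and $f^*$.

**STEP 7. Upper bounds.** We first convert $\mu$ into a basis. Remove the terms with $i=1$ and $h<1/n$, which are always discarded, and call the remaining measure $\mu_1$. The image of $\|u\|^2\mu_1(du)$ on the unit sphere is a finite measure on a separable space. It may therefore be approximated by a finitely supported measure, uniformly over any family of uniformly bounded, uniformly Lipschitz integrands. Hence there are $u_1,\dots,u_N$ such that, for all $v,f,f^*$,
$$\Big|\sum\langle v,u_k\rangle^2-\int\langle v,u\rangle^2\mu_1(du)\Big|\le\frac{\|v\|^2}n,\qquad\sum W_{f,f^*}(u_k)\le\int W_{f,f^*}\,d\mu+\frac1n .$$

Multiply each $u_k$ by $(1+n^{-1})^{-1/2}$. Their Gram matrix $M$ then satisfies $M\le I$. As in Naimark's dilation theorem, choose $z_1,\dots,z_N\in L^2[1,2]$ with Gram matrix $I-M$. The functions $e_k=u_k+z_k$ are orthonormal. Complete them to a basis $\mathscr E$ in any way. By Parseval's identity and (3.17),
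$$\sum_{k\le N}W_{f,f^*}(u_k)\le\{1+o(1)\}\frac{m\Lambda_n}n,\qquad\sum_{k>N}\langle f,e_k\rangle^2=O(m/n).\tag{3.18}$$
Taking $f^*=f$ gives $\sup_fR(f,\mathscr E)\le\{1+o(1)\}m\Lambda_n/n$.

For Theorem 2, take $K=r$ and let $\psi_i$ be a minimizer for $\kappa_i$. Put $k_i=i$, $A_i=[0,1]$, and $h_i=(m/n)^{1/(2i)}$ for $i<r$. Then $\Lambda_n/\log n$ converges to the upper bound in (2.5), and that theorem is proved.

For Theorem 1, use the same $\psi_1$. If $m^3\ge n$, take $K=1$. Otherwise $r\ge2$, and we take $K=2$, $h_1=(m/n)^{1/2}$ and $k_2=r$. It remains to find $\psi_2$ with $r$ vanishing moments and with $|A_2|\,\|\psi_2\|^2$ arbitrarily close to $\kappa_2$.

Let $\Psi$ be the primitive of a minimizer for $\kappa_2$, so that $\int\Psi=0$. Let $b$ be smooth, supported in $[0,\theta]$, with integral 1. For large $D$, put
$$\Psi_D=\Psi+\sum_{k=1}^{r-1}a_kb(\cdot-kD).$$
The conditions $\int x^j\Psi_D=0$, $0\le j\le r-2$, read
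$$\sum_ka_k\{k^j+O(D^{-1})\}=-D^{-j}\int x^j\Psi=O(D^{-1}).$$
This is a perturbed Vandermonde system, and has a solution with $a_k=O(D^{-1})$. Thus $\|\Psi_D'\|^2/Q(\Psi_D')\to\kappa_2$ as $D\to\infty$, while $\Psi_D$ lives on intervals of total length $1+(r-1)\theta$. Choose $\theta$ small, then $D$ large, and let $\psi_2$ be the normalized $\Psi_D'$. This proves (2.4).

**STEP 8. Completion.** We finally construct the estimator in Theorem 1. We use a theorem of Le Cam (1973) and Birgé (1983) in the following form. Suppose that, within a class of densities, every Hellinger ball of radius $\delta\ge\delta_0$ can be covered by $e^{\Delta}$ balls of radius $\delta/2$, where $\Delta\geq1$. Then some estimator with values in the class, based on $n_0$ observations, has squared Hellinger risk $O(\delta_0^2+\Delta/n_0)$. On $\mathscr F$ the Hellinger and $L^2$ distances are equivalent, so it is enough to check the hypothesis in $L^2$.

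We claim that it holds with $\delta_0^2=Cm/n$ and $\Delta=O(m\log\log n)$. Fix a centre $f^*$, and cut the cells at its break points, obtaining at most $2m$ intervals. By Taylor expansion, $f-f^*$ is within $O(m^{-r})=O\{(m/n)^{1/2}\}$ of a bounded function $v$ which, on each interval, consists of at most two polynomials of degree less than $r$.

Move each junction towards the nearer end of its interval, until its distance from that end is 0 or has the form $n^{-1}(1+\theta)^k$ for an integer $k\ge0$. By equivalence of norms on polynomials, the squared change in $v$ is at most $C\theta\|v\|^2+Cm/n$. Fix $\theta$ small, and take the constant in $\delta_0$ large. If $\|f-f^*\|\le\delta$ and $\delta\ge\delta_0$, then $f-f^*$ is within $\delta/8$ of one of $(C\log n)^{2m}$ linear spaces of dimension at most $4rm$. Covering a ball in each space proves the claim.

Hence, from $n_0=\lceil n(\log n)^{-1/2}\rceil$ observations, we obtain $\tilde f\in\mathscr F$ with $E\|\tilde f-f\|^2=o(mn^{-1}\log n)$, uniformly in $f\in\mathscr F$. In the basis of Step 7, retain those $k\le N$ for which
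$$2\beta\langle\tilde f,u_k\rangle^2>\|u_k\|^2/n,$$
and estimate their coefficients from the other $n-n_0$ observations.

For a retained index, $n^{-1}\int u_k^2f=W_{\tilde f,f}(u_k)$. For a discarded index $k\le N$, $2\langle\tilde f,u_k\rangle^2\le W_{\tilde f,f}(u_k)$. Conditionally on $\tilde f$, the MISE is therefore at most
$$\frac n{n-n_0}\sum_{k\le N}W_{\tilde f,f}(u_k)+2\sum_{k>N}\langle\tilde f,e_k\rangle^2+2\|\tilde f-f\|^2,$$
and it is at least $R(f,\mathscr E)$. Apply (3.18), and let the tolerance in the choice of $\psi_2$ tend to zero sufficiently slowly. This completes the proof of Theorem 1. □
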